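\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\CP}{\mathbb{CP}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}
\title{\bf On Separation of the common level set of a pair of quadratic functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\small{\bf Abstract.}\; A disconnected real quadric can always be separated by a hyperplane. We ask what degree is needed to separate the intersection $X=\{f=0\}\cap\{g=0\}$ of two quadrics in $\R^n$. The answer is two: every polynomial without zeros on $X$ has the same sign on $X$ as some quadratic function. Nothing is assumed about $f$, $g$ or $n$. The result is best possible in three ways. Hyperplanes do not suffice. For every $n\ge4$ there is an open set of pairs for which $X$ is disconnected and no polynomial separates it. For three quadrics there is no bound on the degree, even among compact intersections in $\R^5$.

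\medskip
{\bf Key words.}\; Quadratic Functions, Level Sets, Separation, Connectedness, Pencils of Quadrics, Degree Bounds.

{\bf Mathematics Subject Classification (2020).} 14P05, 14P10, 90C20.
\end{quote}

\section{Introduction}

Let $f(x)=x^TAx+2a^Tx+a_0$ and $g(x)=x^TBx+2b^Tx+b_0$ be quadratic functions on $\R^n$, by which we mean real polynomials of degree at most two. Their common level set is
\[X=\{f=0\}\cap\{g=0\}.\]
Nguyen and Sheu \cite[2019]{NS} introduced the following notion for a quadratic $p$ and a level or sublevel set $S$ of one quadratic function.

\begin{definition}
A polynomial $p$ \emph{separates} a set $S\subset\R^n$ if $p$ has no zero on $S$ and takes both signs on $S$.
\end{definition}

They showed that separation accounts for the exceptional case of the $\mathcal S$-lemma with equality \cite[2016]{XWS}. It also characterizes the non-convexity of the joint range of $f$ and $g$ \cite[2022]{NCS2}, and it is one of the three possible reasons for $X$ to be empty \cite[2026]{WSN}. Underlying the last two results are two facts proved by Nguyen, Chu and Sheu \cite[2020]{NCS}:
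\begin{itemize}
\item if $\{f=0\}$ is disconnected, then it can be separated;
\item if $g$ separates $\{f=0\}$, then $g$ can be replaced by an affine function.
\end{itemize}
They closed their paper by proposing to study separation on subsets of $\R^n$. To separate $\{f=0\}$ on the subset $\{g=0\}$ is to separate $X$. This leads to our question: \emph{if $X$ is disconnected, what degree is needed to separate it?} Neither of the two facts carries over.

\begin{example}\label{ex:line}
The set $X=\{y=x^2,\ yz=x\}\subset\R^3$ consists of the $z$-axis and the curve $(x,x^2,1/x)$, $x\neq0$. It is separated by $1-2xz$. An affine function without zeros on $X$ cannot involve $z$, so on $X$ it is a polynomial in $x$ without real roots. Hence no hyperplane separates $X$.
\end{example}

\begin{example}\label{ex:cluster}
Let $X=\{xu=1+y,\ yv=1+x\}\subset\R^4$. (These are exchange relations of the cluster algebra of type $A_2$.) Over $\{xy\ne0\}$ the set $X$ is a graph. The rest of $X$ consists of two lines, lying over $(x,y)=(0,-1)$ and $(-1,0)$. The lines $\{y=-1,u=0\}$ and $\{x=-1,v=0\}$ of $X$ meet these and join the third quadrant to the fourth and to the second. So $X$ has two components,
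\[X^+=X\cap\{x>0,\ y>0\},\qquad X^-=X\setminus X^+.\]
\emph{No polynomial separates $X$.} Indeed, such a polynomial restricts to a nonzero Laurent polynomial $q(x,y)$. For $x\gg y\gg1$ one monomial of $q$ dominates, so the product of the four values $q(\pm x,\pm y)$ is positive. Separation would make it negative.
\end{example}

Our main result, Theorem \ref{thm:main}, is that nothing lies between these two examples: \emph{a polynomial of any degree that separates $X$ can be replaced by a quadratic function with the same sign on $X$.} The set $X$ may be singular, reducible or unbounded, and the equations may be replaced by non-strict inequalities (Corollary \ref{cor}). Theorem \ref{thm:generic} shows that the behavior of Example \ref{ex:cluster} occurs on an open set of pairs. Theorem \ref{thm:three} shows that there is no degree bound for three quadrics.

Separation by polynomials is a classical topic in real algebraic geometry. Mostowski \cite[1976]{Mos} found disjoint closed semialgebraic sets that no polynomial separates. Criteria for the existence of a separating polynomial were given by Br\"ocker \cite[1988]{Bro} and by Acquistapace, Andradas and Broglia \cite[1999]{AAB}. The parity argument in Example \ref{ex:cluster} is an instance of their obstruction by four-element fans, and we borrow the idea of walls from \cite{AAB}. These criteria do not bound the degree. On the quadratic side, Agrachev \cite[1988]{Agr} and Lerario \cite[2012]{Ler} computed the Betti numbers of the intersection of two homogeneous quadrics. Blekherman and Dunbar \cite[2024]{BD} characterized the triples of quadratic forms without a common real zero when the spectral curve is smooth. To our knowledge, no degree bound for separating an intersection of two affine quadrics was known.

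A \emph{sign} on a set $S$ is a locally constant function $\sigma:S\to\{\pm1\}$. A polynomial $p$ \emph{represents} $\sigma$ if $\sigma p>0$ on $S$. We write $F$ and $G$ for the quadratic forms in $(x,x_0)\in\R^{n+1}$ that restrict to $f$ and $g$ at $x_0=1$. A \emph{member} is a form $\alpha F+\beta G$ with $(\alpha,\beta)\in\R^2\setminus\{0\}$. Affine changes of $x$ and invertible linear changes of $(f,g)$ are used freely.

We need three known facts. Part (i) of the first is \cite[Lemmas 1.6 and 2.1]{NCS}. Part (ii) adds the case of a cone, whose regular part has the homotopy type of a product of two spheres.

\begin{lemma}\label{lem:one}
Let $Y=\{g=0\}$ and $V=\{g=0,\ \nabla g=0\}$.
\begin{itemize}
\item[\rm(i)] $Y$ is connected or empty, unless $\pm g=x_1^2-x_2^2-\dots-x_m^2-1$ in suitable affine coordinates. In that case $Y$ has two components, or \emph{sheets}, distinguished by $\sgn x_1$. Thus every sign on $Y$ is represented by an affine function.
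\item[\rm(ii)] Let $G$ be indefinite of rank at least $3$. Then $V$ has codimension at least $2$ in $Y$. The set $Y\setminus V$ is connected unless $\pm g=x_1^2-x_2^2-\dots-x_m^2-\theta$ with $\theta\in\{0,1\}$, when it has two components, distinguished by $\sgn x_1$. Thus, if $Y\setminus V\subset Y'\subset Y$, every sign on $Y'$ is represented by an affine function. It is constant if $G$ has at least two eigenvalues of each sign.
\end{itemize}
\end{lemma}

\begin{lemma}[{\cite{Agr}, \cite[formula (2)]{Ler}}]\label{lem:AL}
Let $F,G$ be any quadratic forms on $\R^N$, $N\ge4$, such that $C=\{F=G=0\}\cap S^{N-1}$ is non-empty. Let $\Omega^j$ be the open set of $(\alpha,\beta)\in S^1$ for which $\alpha F+\beta G$ has at least $j$ positive eigenvalues. Then, with $\mathbb Z_2$ coefficients,
\[b_0(C)=1+b_0(\Omega^{N-1},\Omega^N)+b_1(\Omega^{N-2},\Omega^{N-1}).\]
\end{lemma}

For the third fact, let $M$ be the real zero set of some polynomials in an affine or projective space, and let $H$ be a real hyperplane. Let $U\subset M$ be an open set on which the differentials of these polynomials are independent, so that $U$ is a manifold, say of dimension $d$. Assume that their complex zeros in $H$ form a set $E$ of dimension at most $d-1$, and that $(M\cap H)\setminus U$ has dimension at most $d-2$. A \emph{wall} is an irreducible component of $E$ whose real points have dimension $d-1$. ``General'' means outside a proper algebraic subset.

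\begin{lemma}\label{lem:wall}
Let $\sigma$ be a sign on $M\setminus H$ represented by a polynomial (by a form of even degree in the projective case).
\begin{itemize}
\item[\rm(i)] For each wall $W$, the values of $\sigma$ on the two local sides of $W$ either agree at every general real point of $W$ or differ at every general real point. In the latter case we say that $\sigma$ \emph{jumps} across $W$.
\item[\rm(ii)] If $D$ is the union of the walls across which $\sigma$ jumps, then $\sigma$ extends to a sign on $(M\setminus H)\cup(U\setminus D)$.
\end{itemize}
\end{lemma}
\begin{proof}
The local ring along $W$ is a discrete valuation ring. So near a general point of $W$ the polynomial is a unit times $\tau^j$, where $\tau$ is a local coordinate defining $W$ and $j$ depends only on $W$. This gives (i). It also extends $\sigma$ to $U\setminus D$ outside a closed semialgebraic set of codimension at least two. Such a set does not disconnect any connected open subset of a manifold, which gives (ii).
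\end{proof}

\section{Separation Theory for the Common Level Set}

The proof of the main theorem has three cases: the pencil has a very degenerate member, $X$ is smooth at infinity, or $X$ is singular at infinity. We begin with the first.

\begin{lemma}\label{lem:deg}
If some member is semidefinite or has rank at most $2$, then every sign $\sigma$ on $X$ is represented by a quadratic function. In the semidefinite case an affine function suffices.
\end{lemma}
\begin{proof}
Let the member be $G$. If it is semidefinite, then $\{g=0\}$ is empty or an affine subspace, and Lemma \ref{lem:one}(i) applies to the restriction of $f$. Otherwise $g=u_1u_2$ with $u_i$ affine, and $X=X_1\cup X_2$, where $X_i$ is the quadric $\{f=0\}$ in $\{u_i=0\}$.

\emph{Case 1: $X_1\cap X_2=\emptyset$.} Take affine functions $\ell_1$ representing $\sigma\sgn u_2$ on $X_1$ and $\ell_2$ representing $\sigma\sgn u_1$ on $X_2$. Then $u_2\ell_1+u_1\ell_2$ represents $\sigma$.

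\emph{Case 2: $X_1\cap X_2$ contains points $y,z$ with $\sigma(y)=1$, $\sigma(z)=-1$.} Then $y$ and $z$ lie on different sheets of each $X_i$. Put $\ell(x)=(y-z)^T\nabla f(x)$. In the coordinates of Lemma \ref{lem:one}(i) on $\{u_i=0\}$, with $x'=(x_2,\dots,x_m)$, we have $\ell=\pm2(\alpha x_1-\beta^Tx')$, where
\[|\alpha|=|y_1|+|z_1|>|y'|+|z'|\ge|\beta|.\]
Since $|x_1|>|x'|$ on $X_i$, the function $\ell$ has opposite signs on the two sheets. So $\ell/\ell(y)$ represents $\sigma$ on both $X_1$ and $X_2$.

\emph{Case 3: $\sigma$ is constant, say $1$, on $X_1\cap X_2\ne\emptyset$.} We claim that $1+c_2u_2$ represents $\sigma$ on $X_1$ for some $c_2\in\R$. If $\sigma=1$ on $X_1$, take $c_2=0$. Otherwise $X_1$ has two sheets, and $u_2$ has zeros on the positive sheet only. In the same coordinates write $u_2=\lambda-c$ with $\lambda$ linear. The image $I$ of the positive sheet under $\lambda$ contains $c$, while $-I$ does not. So $c\neq0$ and $I\ne\R$. This forces $\lambda=\alpha x_1+\beta^Tx'$ with $|\alpha|\ge|\beta|$ and $\alpha\neq0$. Hence $\lambda/c=1+u_2/c$ represents $\sigma$ on $X_1$. Likewise some $1+c_1u_1$ represents $\sigma$ on $X_2$, and $1+c_1u_1+c_2u_2$ represents it on $X$.
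\end{proof}

Lemma \ref{lem:deg} always applies when $n\le2$, because a real binary cubic has a real zero. So we may assume:
\begin{itemize}
\item[(A1)] $n\ge3$, and every member is indefinite of rank at least $3$.
\end{itemize}
Next we solve the homogeneous problem. Put $N=n+1$ and $C=\{F=G=0\}\cap S^{N-1}$. A sign on $C$ is called even or odd according to its behavior under the antipodal map.

\begin{lemma}\label{lem:sphere}
Under {\rm(A1)}, one of the following holds.
\begin{itemize}
\item[\rm(a)] There are $k\le2$ linear forms $m_i$ without zeros on $C$ such that $C$ has $2^k$ components, one for each choice of signs of the $m_i$. If no member has $N-1$ positive eigenvalues, then $k=0$.
\item[\rm(b)] $N=4$, the set $C$ has two components, and a quadratic form separates $C$.
\end{itemize}
Hence every odd sign on $C$ is represented by a linear form, and every even sign by a quadratic form.
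\end{lemma}
\begin{proof}
Two forms in at least three variables without a common nontrivial real zero have a definite combination \cite{Cal}. So $C\ne\emptyset$. Also $\Omega^N=\emptyset$.

\emph{Case 1: $\Omega^{N-2}\ne S^1$.} Then $\Omega^{N-2}$ and $\Omega^{N-1}$ are unions of open arcs. If $\Omega^{N-1}$ has $k$ arcs, Lemma \ref{lem:AL} gives $b_0(C)\le\max(1,2k)$. Choose a member $Q_i$ in each arc. It has signature $(N-1,1)$.

Suppose $k\ge3$. Each $Q_i$ is positive definite on a hyperplane and $N\ge4$, so $Q_1,Q_2,Q_3$ are all positive at some vector. Thus they lie in an open half-circle, say in this order. On the half-circle from $Q_1$ to $-Q_1$ through $Q_2$ and $Q_3$, the determinant has at most $N$ zeros, counted with multiplicity. It is negative at each $Q_i$ and vanishes between consecutive ones, which gives at least four zeros. From $Q_3$ to $-Q_1$ the number of positive eigenvalues drops by $N-2$, which requires $N-2$ more. This contradiction shows that $k\le2$, so $b_0(C)\le2^k$.

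Write $\{Q_i\le0\}=K_i\cup-K_i$ with $K_i$ a pointed closed convex cone, and let $m_i$ be a linear form positive on $K_i\setminus\{0\}$. We must show that all sign choices occur on $C$. For $k=1$ this follows from $C=-C$. Let $k=2$ and suppose a choice is missing, say $\partial K_1\cap\partial K_2=\{0\}$. The sets $\partial K_i\setminus\{0\}$ are connected. So either one punctured cone lies in the interior of the other, or $K_1\cap K_2=\{0\}$. The first alternative gives $C=\emptyset$. In the second, some hyperplane meets $K_1\cup K_2$ only at $0$. All convex combinations of $Q_1$ and $Q_2$ are positive definite on it, so $Q_1$ and $Q_2$ lie in the same arc. Both are impossible, and (a) holds.

\emph{Case 2: $\Omega^{N-2}=S^1$.} Comparing a member with its negative, we see that $N=4$ and all members have signature $(2,2)$. Lemma \ref{lem:AL} gives $b_0(C)=2$. Identify $\R^4$ with $\R^2\otimes\R^2$ so that $F$ is the determinant. Its zeros are the tensors $\xi\otimes\eta$.

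We claim that $G$ is indefinite on all planes $\xi\otimes\R^2$, or on all planes $\R^2\otimes\eta$. Otherwise $G$ is semidefinite on one plane of each kind. These planes share a vector $e\neq0$, and they span the three-dimensional space $T$ that is $F$-orthogonal to $e$. If $G(e)=0$, then $e$ is also $G$-orthogonal to $T$, so some member is singular. If, say, $G(e)>0$, complete $e$ to a $G$-orthogonal basis of each plane. In the resulting coordinates on $T$,
\[F=c\,yz,\qquad G=\alpha x^2+\beta y^2+\gamma z^2+\delta yz,\qquad c\ne0,\quad\alpha,\beta,\gamma\ge0,\]
so some member is semidefinite on $T$. Either conclusion contradicts the signature $(2,2)$.

Say $G$ is indefinite on all planes $\xi\otimes\R^2$, and let $J$ be the rotation of $\R^2$ by $\pi/2$. Consider the quadratic form $x\mapsto\nabla G(x)^T(I\otimes J)x$. Its value at $\xi\otimes\eta$ is the derivative of $G(\xi\otimes e^{\theta J}\eta)$ at $\theta=0$. The zeros of an indefinite binary form on a circle are simple, with derivatives of alternating sign. So this form separates $C$, and (b) holds.

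In (a) the only possible non-constant signs that are odd or even are those of $\pm m_i$ and $\pm m_1m_2$. In (b) both components are symmetric, so there is no odd sign. The last assertion follows.
\end{proof}

Smoothness at infinity is the following condition:
\begin{itemize}
\item[(A2)] $dF$ and $dG$ are independent at every real point $(v,0)\neq0$ where $F=G=0$.
\end{itemize}

\begin{proposition}\label{prop:smooth}
Assume {\rm(A1)} and {\rm(A2)}. If a sign $\sigma$ on $X$ is represented by a polynomial, then it is represented by a quadratic function.
\end{proposition}
\begin{proof}
By (A1) no member is divisible by $x_0$, so $A$ and $B$ are linearly independent.

Suppose first that $x^TAx=yu_1$ and $x^TBx=yu_2$ for real linear forms $y,u_1,u_2$. For $0\ne v\in\ker y$, condition (A2) says that the vectors $(u_1(v),u_2(v))$ and $(a^Tv,b^Tv)$ are independent. On each hyperplane $\{y=c\}$ the map $(f,g)$ is affine, with linear part $v\mapsto c(u_1(v),u_2(v))+2(a^Tv,b^Tv)$. This is injective, hence bijective since $n-1\ge2$. So $X$ is a curve parametrized by $c\in\R$, and $\sigma$ is constant.

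Otherwise $E=\{x^TAx=x^TBx=0\}\subset\CP^{n-1}$ has pure dimension $n-3$, and degree $4$ when multiplicities are counted. Let $M=\{F=G=0\}\subset\RP^n$. Near $H=\{x_0=0\}$ it is a manifold of dimension $n-2$, and $X=M\setminus H$. So Lemma \ref{lem:wall} applies. Let $D$ be the union of the walls across which $\sigma$ jumps, and extend $\sigma$ to $M\setminus D$.

\emph{Step 1: $\deg D$ is even.} Let $\Pi\subset\RP^n$ be a general three-dimensional subspace. Then $M\cap\Pi$ has dimension at most one. Each of its points in $H$ is a general point of a wall, and there $M\cap\Pi$ is a smooth curve crossing that wall. A real algebraic curve has an even number of half-branches at each point \cite[Section 9.5]{BCR}. So $X\cap\Pi\cap\{\sigma=1\}$ is a finite graph in which every vertex has even degree, and it has an even number of unbounded ends. A real point of $D\cap\Pi$ accounts for one end, and any other point of $M\cap\Pi\cap H$ for zero or two. Since the non-real points of $D\cap\Pi$ come in pairs, $\deg D$ is even.

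\emph{Step 2: $\deg D=0$ or $4$.} If $D=\emptyset$, then $\sigma$ lifts to an even sign on $C$. If $\deg D=4$, then $D=E$ and all multiplicities are one, so $x_0$ vanishes to first order on $M$ along each wall. Then $\sigma\sgn x_0$, defined on $C\setminus\{x_0=0\}$, has no jumps. As in Lemma \ref{lem:wall}(ii), it extends to an odd sign on $C$. In both cases we apply Lemma \ref{lem:sphere} and set $x_0=1$.

\emph{Step 3: if $\deg D=2$, then $D$ lies in a hyperplane of $H$.} An irreducible variety of degree two is a hypersurface in its span. So the claim can fail only if $n\ge4$ and $D=L\cup L'$, where $L,L'$ are real linear spaces and $L$ contains a real projective line $\Lambda$ missing $L'$. At each point of $\Lambda$, the values of $\sigma$ distinguish the two sides of $L$ in $M$. So the normal bundle $\nu$ of $L$ in $M$ is trivial over $\Lambda$. On the other hand, the normal bundle of $L$ in $\RP^n$ is $\mathcal O(1)^3$, and $\nu$ is the kernel of the surjection $(dF,dG):\mathcal O(1)^3\to\mathcal O(2)^2$. Taking determinants gives $\nu\cong\mathcal O(-1)$, which is the M\"obius bundle over $\Lambda$. This is a contradiction.

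\emph{Step 4: a fibration.} Now $D=\{x_0=y=q=0\}$, where $y$ is a real linear form in $x$ and $q$ is a square-free quadratic form on $\ker y$. On $\ker y$, both $x^TAx$ and $x^TBx$ are multiples of $q$, and they are not both zero. We may assume that the first is $0$ and the second is $q$. Thus
\[F=x_0z-yy',\]
with $y'$ linear in $x$ and $z$ linear in $(x,x_0)$. By (A2), the forms $x_0,z,y,y'$ have no common zero on $M$. Hence
\[\pi=[y':x_0]=[z:y]:\ M\to\RP^1=\R\cup\{\infty\}\]
is continuous, and $\pi=y'$ on $X$. Put $P_c=\{y'=cx_0,\ z=cy\}$ and $P_\infty=\{x_0=y=0\}$. The form $F$ vanishes on these subspaces of $\R^{n+1}$, and they have codimension two because $F$ is irreducible. The fiber $\pi^{-1}(c)$ is the projective quadric defined by $G|_{P_c}$. In particular $\pi^{-1}(\infty)$ is the set of real points of $D$.

We claim that $\sigma$ is constant on $\pi^{-1}(c)$ for each $c\in\R$. For $n\ge4$ this holds because a quadric in $\RP^{n-2}$ is connected or empty. Let $n=3$. The set of $c\in\R$ for which $\sigma$ takes both values on the fiber is closed, by compactness. It is open, because such a fiber consists of two simple roots of a binary form. If this set is non-empty, then $G|_{P_c}$ is indefinite for all $c\in\RP^1$. The plane bundle $(P_c)$ is orientable, being the kernel of a surjection from a trivial bundle onto $\mathcal O(1)^2$. So the two null lines can be told apart continuously: under positive rotation $G$ increases at one and decreases at the other. Then $M$ consists of two disjoint circles, each meeting $D$ once, and $\sigma$ cannot jump. This proves the claim.

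\emph{Step 5: counting gaps.} By the claim and compactness, $\sigma=\tau\circ\pi$ for a sign $\tau$ on the closed set $I=\pi(M)\cap\R$. Note that $c\notin I$ exactly when $G|_{P_c}$ is definite. Let $T(c)$ be the $2\times(n+1)$ matrix of the equations of $P_c$, identify $G$ with its matrix, and put
\[\delta(c)=\det\begin{pmatrix}G&T(c)^T\\T(c)&0\end{pmatrix}.\]
This is a polynomial of degree at most $4$. Up to a nowhere vanishing factor, it is the determinant of $G|_{P_c}$ in a smoothly varying basis. So $\delta$ has no zero in a gap of $I$, and it vanishes at the endpoints of each gap. At a simple zero of $\delta$ exactly one eigenvalue changes sign. As $\dim P_c\ge2$, an endpoint shared by two gaps is therefore a multiple zero. Hence $I$ has at most two bounded gaps, and $\tau$ is represented by a polynomial $h_0(c)$ of degree at most two. Then $h_0(y')$ represents $\sigma$.
\end{proof}

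When (A2) fails, we project from the singular point at infinity. This compares $X$ with a single quadric from which a hyperplane section has been removed.

\begin{proposition}\label{prop:sing}
Assume that {\rm(A1)} holds, that {\rm(A2)} fails, and that there is no direction along which both $f$ and $g$ are constant. If a sign $\sigma$ on $X$ is represented by a polynomial $p$, then it is represented by a quadratic function.
\end{proposition}
\begin{proof}
There is $v\ne0$ with $v^TAv=v^TBv=0$ such that the differential of some member, say $G$, vanishes at $(v,0)$. Along $v$, the function $g$ is constant and $f$ is affine. So in suitable coordinates $x=(y,t)$ we have $g=g(y)$ and $f=t\,r(y)-f_0(y)$, with $r\not\equiv0$ affine. Let $Y=\{g=0\}\subset\R^{n-1}$, with singular set $V$. If $r$ is constant, then $X$ is a graph over $Y$ and Lemma \ref{lem:one}(i) applies. Otherwise take coordinates $y=(w,r)$. After adding an affine function of $y$ to $t$,
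\begin{equation}\label{eq:nf}
f=tr-\varphi(w),\qquad g=\gamma(w)-sr,
\end{equation}
with $\varphi,\gamma$ quadratic and $s=s(w,r)$ affine. By (A1), $\gamma\not\equiv0$.

The projection identifies $X^\circ=X\cap\{r\ne0\}$ with $Y^\circ=Y\cap\{r\neq0\}$. The rest of $X$ is the union of the lines $L_z=\{(z,0)\}\times\R$ for $z\in Z=\{\varphi=\gamma=0\}$. On $Y^\circ$ the sign $\sigma$ is represented by the polynomial $r^{2\deg p}p(w,r,\varphi/r)$. So Lemma \ref{lem:wall} applies with $M=Y$, $H=\{r=0\}$ and $U=Y\setminus V$. The walls come from the irreducible factors of $\gamma$.

\emph{Step 1: attaching the lines.} Let $z\in Z$. Consider an analytic arc in $Y$ through $(z,0)$ along which $r$ vanishes to finite order, not exceeding the order of $\varphi$. It lifts, by $t=\varphi/r$, to an arc in $X$ through a point of $L_z$. There are three types of points $z$.
\begin{itemize}
\item[(a)] $\nabla\gamma(z)\ne0$. Then $r$ is a local coordinate on $Y$, and an arc with $r=\varepsilon$ lifts.
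\item[(b)] $\nabla\gamma(z)=0$ and $s(z,0)=0$. Then $(z,0)\in V$, and the segment from $(z,0)$ to any point of $Y^\circ$ lies in $Y$ and lifts. So $X^\circ\cup L_z$ is connected.
\item[(c)] $\nabla\gamma(z)=0$ and $s(z,0)\neq0$. Then $w$ is a system of local coordinates on $Y$, and $r=\gamma/s$. If $\nabla\varphi(z)=0$, every arc $w=z+\varepsilon\xi$ with $\gamma(z+\xi)\ne0$ lifts. If $\nabla\varphi(z)\ne0$, the germ of the smooth hypersurface $\{\varphi=0\}$ of $Y$ lifts by $t=0$.
\end{itemize}
So the component of $X$ containing $L_z$ meets $X^\circ$, unless we are in the last situation and the germ contains neither a point with $\gamma\neq0$ nor a point of type (a). In that event $\gamma$ and $\nabla\gamma$ vanish on the germ. Then, up to the sign of $g$,
\begin{equation}\label{eq:exc}
\gamma=u^2,\qquad\varphi=u\mu,\qquad u,\mu\text{ affine},\quad u\text{ non-constant}.
\end{equation}

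\emph{Step 2: the case \eqref{eq:exc}.} Here $X=X^\circ\cup\Pi$ with $\Pi=\{u=r=0\}$. If $s$ has a zero on $\Pi$, then $X$ is connected by (b). Otherwise $s$ is constant on $\Pi$. Then $Y$ is a cylinder over a nondegenerate conic in the $(u,r)$-plane, and $Y^\circ$ is the cylinder over this conic minus the origin.

If $\mu$ has a zero on $\Pi$, then (c) joins $\Pi$ to both sides of the origin. So $\sigma$ comes from a sign on $Y$, and Lemma \ref{lem:one}(i) applies. If not, then $k=tu-s\mu$ is a nonzero constant on $\Pi$. It vanishes on $X^\circ$, since $rk=u\varphi-\mu\gamma=0$ on $X$. Some quadratic function $h_0(u,r)$ represents $\sigma$ on $Y^\circ$. Indeed, a punctured ellipse is connected, while a suitable affine function maps a punctured parabola or hyperbola homeomorphically onto at most three open intervals. Then $h_0+ck$ represents $\sigma$ on $X$ for a suitable constant $c$.

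From now on we exclude \eqref{eq:exc}. Then every component of $X$ meets $X^\circ$. So \emph{it suffices to find a quadratic function that has no zero on $X$ and represents $\sigma$ on $X^\circ$.} If there is a point of type (b), then $X$ is connected. We therefore assume there is none, so that $X$ projects into $Y'=Y^\circ\cup(Y\setminus V)$. If $\sigma$ jumps across no wall, it extends to $Y'$, and Lemma \ref{lem:one}(ii) finishes the proof. So we also assume that $\sigma$ jumps across some wall.

Note that $\sgn r$ jumps across a wall exactly when the wall is a simple factor of $\gamma$. At a general point of a simple wall, $r$ is a local coordinate. If $\gamma=\pm u^2$, then $s$ does not vanish identically on the wall, by (A1), and $r=\pm u^2/s$.

\emph{Step 3: $\sigma\sgn r$ jumps across no wall.} Then there is a simple wall, so $\gamma$ takes both signs. By Lemma \ref{lem:one}(ii), $\sigma=\sgn(r\ell)$ on $X^\circ$, where $\ell$ is affine and has no zero on $Y'$. If $Z=\emptyset$, we are done.

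Let $z\in Z$. The sets $X\cap\{r>0\}$ and $X\cap\{r<0\}$ cannot both have limit points on $L_z$. By Step 1, every $z\in Z$ is thus of type (c) with $\nabla\varphi(z)\ne0$, and $\gamma$ does not change sign on $\{\varphi=0\}$ near $z$. Move one such $z$ to the origin. Then $\gamma$ is an indefinite quadratic form, and $\varphi=m+\varphi_2$ with $m\neq0$ a linear form and $\varphi_2$ a quadratic form. Changing the sign of $g$ if necessary, we have $\gamma\le0$ on $\{\varphi=0\}$ near $0$, and hence on $\ker m$.

Let $\gamma(w)=0$ and $\nabla\gamma(w)\ne0$. As there is no point of type (a), we have $\varphi(\varepsilon w)\ne0$ for all $\varepsilon\neq0$. So exactly one of $m(w)$ and $\varphi_2(w)$ is zero. Suppose $m(w)=0$. Then $w$ maximizes $\gamma$ on $\ker m$, so $d\gamma(w)=c\,m$ with $c\ne0$. The hypersurface $\{\varphi=0\}$ contains an arc $\varepsilon w+\varepsilon^2\xi+O(\varepsilon^3)$, where necessarily $m(\xi)=-\varphi_2(w)\neq0$. Along it, $\gamma=c\,m(\xi)\varepsilon^3+O(\varepsilon^4)$ changes sign, a contradiction.

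So $m\ne0$ and $\varphi_2=0$ at every regular zero of $\gamma$. As $\gamma$ is indefinite, $\varphi_2=\lambda\gamma$ for some $\lambda\in\R$. Replacing $f$ by $f+\lambda g$ and $t$ by $t-\lambda s$, we get \eqref{eq:nf} with $\varphi=m$. On $\ker m$ the form $\gamma$ is non-positive and vanishes only where $\nabla\gamma=0$. Completing the square gives $Km^2-\gamma\ge0$ for large $K$. Put
\[h=r+Ktm-s.\]
On $X^\circ$ we have $h=r+(Km^2-\gamma)/r$, which has the sign of $r$. On each $L_z$ we have $h=-s(z,0)\ne0$. Finally, $s(0,0)\neq0$ shows that $G$ is the orthogonal sum of $\gamma$ and a form of signature $(1,1)$. So $\sgn\ell$ is constant by Lemma \ref{lem:one}(ii), and $h$ or $-h$ represents $\sigma$.

\emph{Step 4: a normal form in the remaining case.} Now both $\sigma$ and $\sigma\sgn r$ jump somewhere. This is impossible if $\gamma$ is irreducible. So $\gamma=u_1u_2$ with non-constant real affine factors, possibly proportional, and $\sigma$ jumps across exactly one wall, say $W=\{u_1=r=0\}$. Since $G$ has rank at least $3$, we have $V=\{u_1=u_2=r=s=0\}\subset W$. So $\sigma$ extends to $Y\setminus W$.

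For $c\in\R$ write
\begin{equation}\label{eq:rul}
g=u_1(u_2-cr)-r(s-cu_1),\qquad S_c=\{u_2=cr,\ s=cu_1\}.
\end{equation}
The two functions in parentheses are linearly independent, as $g$ is irreducible. The set $Y\setminus W$ is the disjoint union of the sets $S_c\setminus V$. Suppose all $S_c$ are non-empty. Then they form a bundle over $\R$ of affine subspaces of codimension two, each containing $V$. If $V=\emptyset$ or $G$ has rank $4$, each $S_c\setminus V$ is connected, and so is $Y\setminus W$. If $V\ne\emptyset$ and $G$ has rank $3$, then $Y\setminus W$ has two components, one in each component of $Y\setminus V$. In neither case can $\sigma$ jump across $W$.

So some $S_c$ is empty. Then $V=\emptyset$, and the span of the two functions in parentheses has a basis $1,e'$. By \eqref{eq:rul}, $g=ue'-u'$ for some basis $u,u'$ of the span of $u_1,r$. Write $r=\alpha u+\beta u'$. Here $\beta\ne0$, because $\gamma=g|_{r=0}$ has degree two. With $e=\alpha+\beta e'$ we obtain
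\[\beta g=ue-r,\qquad W=Y\cap\{u=0\}.\]
Choose affine coordinates $(u,r,w')$ on $\R^{n-1}$. Near $W$, the functions $(u,w')$ are coordinates on $Y$. Hence $\sigma\sgn u$ extends to a sign on $Y$.

If $Y$ is connected, put $\rho=1$. If not, Lemma \ref{lem:one} shows that $G$ cannot have signature $(2,2)$. So it has rank $3$, and $e=e_0+e_1u+e_2r$ with constants $e_i$. Put $\rho=1-e_2u$, so that $Y=\{r\rho=u(e_0+e_1u)\}$. As $g$ is irreducible, $\rho$ has no zero on $Y$, and $\sgn\rho$ distinguishes the two sheets. Moreover $\rho e=e-e_2r$ on $Y$. In both cases, \emph{$\rho e$ agrees on $Y$ with an affine function}, and we may assume that $\sigma=\sgn(\rho u)$ on $X^\circ$. This equality holds on all of $X\setminus\{u=0\}$, because the lines $L_z$ there are of type (a). Therefore
\begin{equation}\label{eq:side}
u\text{ does not change sign on $X$ near any point of }X\cap\{u=0\}.
\end{equation}

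\emph{Step 5: the quadratic function in the remaining case.} After another shift of $t$, we have $f=tr-\psi(w')-u\mu$ with $\psi$ quadratic and $\mu$ affine in $y$. Thus
\[X=\{(y,t)\in Y\times\R:\ uk=\psi(w')\},\qquad k=te-\mu.\]
Let $z\in W$ be a zero of $\psi$. If $\nabla\psi(z)\ne0$, the implicit function theorem solves $uk=\psi$ with $t=0$ for all small $u$, contrary to \eqref{eq:side}. So all zeros of the quadratic function $\psi$ are critical, and $\psi$ does not change sign. Changing the signs of $f$ and $t$ if necessary, we have $\psi\ge0$.

We claim that $k$ has no zero on $\{z\}\times\R$. If $e(z)\ne0$, the arc in $Y$ through $z$ with $u=\varepsilon$ and $w'$ constant lifts by $t=\mu/e$, contrary to \eqref{eq:side}. So $e(z)=0$, and $k=-\mu(z)$ on this line. Suppose $\mu(z)=0$. The tangent space of $Y$ at $z$ is $\{dr=0\}$. The form $de$ is nonzero on it, since otherwise $e$ would be a multiple of $r$ and $g$ would be reducible. Take an analytic arc in $Y$ through $z$ along which $u$ and $e$ both vanish to first order. Along it $\psi+u\mu$ vanishes to order at least two. So it lifts by $t=(\psi+u\mu)/(ue)$, again contrary to \eqref{eq:side}. This proves the claim.

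On $X$ we now have $uk\ge0$, and $k\ne0$ wherever $u=0$. So $u+k$ has no zero on $X$ and has the sign of $u$ on $X^\circ$. Hence
\[\rho(u+k)=\rho u+t(\rho e)-\rho\mu\]
represents $\sigma$. By Step 4, it agrees on $X$ with a quadratic function.
\end{proof}

\begin{theorem}\label{thm:main}
Let $f,g$ be any quadratic functions on $\R^n$, and let $p$ be a polynomial without zeros on $X=\{f=0\}\cap\{g=0\}$. Then there is a quadratic function $h$ with $ph>0$ on $X$.
\end{theorem}
\begin{proof}
If $f$ and $g$ are both constant along some direction, then $X=X'\times\R$ and $\sgn p$ is constant along the second factor. So we may discard that variable. When no such direction remains, one of Lemma \ref{lem:deg}, Proposition \ref{prop:smooth} and Proposition \ref{prop:sing} applies.
\end{proof}

\begin{corollary}\label{cor}
Let $S=\{f\star0\}\cap\{g\mathbin{\#}0\}$, where $\star,\#\in\{=,\le\}$.
\begin{itemize}
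\item[\rm(i)] Every polynomial without zeros on $S$ has the same sign on $S$ as some quadratic function.
\item[\rm(ii)] If $S$ is bounded, every sign on $S$ is represented by a quadratic function.
\item[\rm(iii)] If $n\le3$, every sign on $X$ is represented by a quadratic function.
\end{itemize}
\end{corollary}
\begin{proof}
(i) Suppose both constraints are inequalities; with only one, omit one slack variable. Apply Theorem \ref{thm:main} to $\{f+s_1^2=g+s_2^2=0\}\subset\R^{n+2}$, and average the resulting quadratic function over the sign changes of $s_1,s_2$. The average is $h_0(x)+\alpha s_1^2+\beta s_2^2$, and $h_0-\alpha f-\beta g$ is as required.

(ii) The set $S$ is compact. By the Weierstrass theorem every sign on $S$ is represented by a polynomial, so (i) applies.

(iii) For $n\le2$ use Lemma \ref{lem:deg}. In Propositions \ref{prop:smooth} and \ref{prop:sing} the polynomial was needed only for the alternative in Lemma \ref{lem:wall}(i). For $n=3$ the walls are points, so that alternative holds for every sign.
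\end{proof}

Thus Example \ref{ex:cluster} has the least possible number of variables. The next result shows that inseparability is not caused by degeneracy.

\begin{theorem}\label{thm:generic}
Let $n\ge4$.
\begin{itemize}
\item[\rm(i)] Suppose $\det(\alpha A+\beta B)$ has $n$ distinct simple zeros in $\CP^1$. If a polynomial separates $X$, then so does an affine function. If every member has at least two positive eigenvalues, then no polynomial separates $X$.
\item[\rm(ii)] There is a non-empty open set of pairs $(f,g)$ for which $X$ is disconnected and no polynomial separates $X$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Every member has rank at least $n-1\ge3$. By Lemma \ref{lem:deg} we may assume (A1). The hypothesis implies that $Av$ and $Bv$ are independent at every point $v$ of $E=\{x^TAx=x^TBx=0\}$ \cite[Proposition 2.1]{Reid}. So (A2) holds, and $E$ is a smooth complete intersection of positive dimension, hence irreducible. In the proof of Proposition \ref{prop:smooth} we thus have $D=\emptyset$ or $D=E$, and Step 2 applies. As $N\ge5$, we are in case (a) of Lemma \ref{lem:sphere}. So a separating polynomial has the sign of $\pm m_i$ or $\pm m_1m_2$ on $X$, and some $m_i$ separates $X$. If every member has at least two positive eigenvalues, then every member also has at least two negative ones. Then $k=0$, and no polynomial separates $X$.

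(ii) In variables $(x,y,u,v)\in\R^4$ and $w\in\R^{n-4}$, let
\begin{align*}
f_\varepsilon&=xu-1-y-\varepsilon(y^2+v^2+|w|^2),\\
g_\varepsilon&=yv-1-x-\varepsilon(x^2+u^2+|w|^2).
\end{align*}
For $\varepsilon=0$ every member has at least two positive eigenvalues. When $\alpha\beta\ne0$ this is seen from $\alpha xu+\beta yv$. The two generators $xu-x_0(x_0+y)$ and $yv-x_0(x_0+x)$ have signature $(2,2)$. Also $(1,1,2,2,0)$ and $(-1,-1,0,0,0)$ are regular solutions, one inside and one outside $\{x\ge0,y\ge0\}$. These properties persist under small perturbations. Fix a small $\varepsilon>0$.

The forms $F_\varepsilon,G_\varepsilon$ have no common nontrivial zero in the closed cone $\{x_0,x,y\ge0,\ xy=0\}$. For instance, if $x=0$, then $F_\varepsilon=0$ forces $x_0=y=v=0$ and $w=0$, and then $G_\varepsilon=-\varepsilon u^2$. By compactness, the same holds for all pairs near $(f_\varepsilon,g_\varepsilon)$. For these pairs, $X\cap\{x>0,y>0\}$ is a non-empty, proper, open and closed subset of $X$. An open dense subset of them satisfies the determinant condition, and (i) applies.
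\end{proof}

Finally we add a third equation to Example \ref{ex:cluster}. The upper bound below uses Newman's rational approximation \cite[1964]{New} in the manner of Beigel, Reingold and Spielman \cite[1995]{BRS}. The lower bound is a continuous counterpart of Sherstov's bound for the conjunction of two majority functions \cite[2013]{She}. We give a direct proof.

\begin{theorem}\label{thm:three}
For large $R$, the compact set
\[X_R=\{xu=1+y,\ \ yv=1+x,\ \ x^2+y^2+u^2+v^2+z^2=R^2\}\subset\R^5\]
has two components, and the least degree $d(R)$ of a polynomial separating it satisfies
\[\tfrac18(\log_{10}R-4)\le d(R)\le8\log_2R+20.\]
\end{theorem}
\begin{proof}
Let $X=X^+\cup X^-$ be as in Example \ref{ex:cluster}, and let $B_R\subset\R^4$ be the closed ball of radius $R$. For large $R$, the set $X\cap B_R$ is a deformation retract of $X$ \cite[Section 9.3]{BCR}. So its components are $X^\pm\cap B_R$, and both meet $\partial B_R$. The set $X_R$ consists of two copies of $X\cap B_R$ glued along $\partial B_R$, so it has two components.

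[Lower bound] Let $p$, of degree $d$, separate $X_R$. Average $p$ over $z\mapsto-z$ and eliminate $z^2$. This gives a polynomial of degree at most $d$ separating $X\cap B_R$. On $X\cap\{xy\neq0\}$ it equals
\[q(x,y)=\sum_{|i|,|j|\le d}c_{ij}x^iy^j.\]
Let $K=\lfloor(\log_{10}R-1)/2\rfloor$, and consider the grid of integer points $(\mu,\nu)\in[-K,K]^2$. The points of $X$ over $(\pm10^\mu,\pm10^\nu)$ lie in $B_R$, since there $|u|,|v|\le2\cdot10^{2K}$. So the product of the four values $q(\pm10^\mu,\pm10^\nu)$ is negative.

At each grid point choose $(i,j)$ maximizing $|c_{ij}|10^{i\mu+j\nu}$. Suppose $(i,j)$ is chosen at $(\mu,\nu)$ and $(i',j')$ at $(\mu+1,\nu)$. Comparing the two maximality conditions gives $i'\ge i$. If $i'=i$, both terms are maximal at both points. So in each row, at most $4d$ points have a chosen term that fails to be maximal at a horizontal neighbor. The same holds for columns.

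If $2K-1>8d$, then at one of the $(2K-1)^2$ interior points the chosen term $(i,j)$ is also maximal at all four neighbors. At that point, the ratio of any other term $(i',j')$ to the chosen one is at most $10^{-\max(|i'-i|,|j'-j|)}$ in absolute value. These bounds add up to at most
\[\sum_{k\ge1}8k\,10^{-k}=\frac{80}{81}<1.\]
So $q$ has the sign of a single monomial at the four points, and the product of its values is positive. This contradiction gives $8d\ge2K-1\ge\log_{10}R-4$.

[Upper bound] Let $m=\lceil\log_2(2R)\rceil$ and
\[P(t)=\prod_{j=-m}^m(t+2^j),\qquad\rho(t)=\frac{P(t)^2}{P(t)^2+P(-t)^2}\in[0,1].\]
For $1/(2R)\le t\le2R$, some $2^j$ is within a factor $2$ of $t$, so $|P(-t)|\le P(t)/3$. Thus $\rho(t)\ge0.9$ and $\rho(-t)\le0.1$. On $X^+\cap B_R$ we have $x=(1+y)/u\ge1/R$, and likewise $y\ge1/R$. On $X^-$ we have $x\le0$ or $y\le0$. Therefore
\[\rho\Big(x-\frac1{2R}\Big)+\rho\Big(y-\frac1{2R}\Big)-\frac32\]
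is positive on one component of $X_R$ and negative on the other. Clearing the positive denominators gives a polynomial of degree at most $8m+4\le8\log_2R+20$.
\end{proof}

\section{Discussion}

Consider the least degree that suffices to separate every intersection of $m$ real quadrics that can be separated at all. By \cite{NCS} it is $1$ for $m=1$. By Theorem \ref{thm:main} and Example \ref{ex:line} it is $2$ for $m=2$. By Theorem \ref{thm:three} it is infinite for $m\ge3$.

In optimization terms, Corollary \ref{cor}(ii) says that if a problem with two quadratic constraints has a bounded feasible set, then any union of its connected components is selected by one more quadratic inequality. Theorem \ref{thm:generic} shows that boundedness cannot be replaced by a genericity assumption.

We have not treated strict inequalities. Nor have we given a matrix test, valid for all degenerate pairs, for the existence of a separating function. Theorem \ref{thm:main} reduces that problem to a search among quadratic functions.

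\begin{thebibliography}{99}
\bibitem{AAB} F. Acquistapace, C. Andradas and F. Broglia, \emph{Separation of semialgebraic sets}, J. Amer. Math. Soc. \textbf{12} (1999), 703--728.
\bibitem{Agr} A. A. Agrachev, \emph{Topology of quadratic maps and Hessians of smooth maps}, Itogi Nauki i Tekhniki, Algebra, Topologiya, Geometriya \textbf{26} (1988), 85--124.
\bibitem{BRS} R. Beigel, N. Reingold and D. Spielman, \emph{PP is closed under intersection}, J. Comput. System Sci. \textbf{50} (1995), 191--202.
\bibitem{BD} G. Blekherman and A. Dunbar, \emph{A topological approach to simple descriptions of convex hulls of sets defined by three quadrics}, arXiv:2405.18282 (2024).
\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy, \emph{Real Algebraic Geometry}, Springer, 1998.
\bibitem{Bro} L. Br\"ocker, \emph{On the separation of basic semialgebraic sets by polynomials}, Manuscripta Math. \textbf{60} (1988), 497--508.
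\bibitem{Cal} E. Calabi, \emph{Linear systems of real quadratic forms}, Proc. Amer. Math. Soc. \textbf{15} (1964), 844--846.
\bibitem{Ler} A. Lerario, \emph{Convex pencils of real quadratic forms}, Discrete Comput. Geom. \textbf{48} (2012), 1025--1047; arXiv:1106.4678.
\bibitem{Mos} T. Mostowski, \emph{Some properties of the ring of Nash functions}, Ann. Scuola Norm. Sup. Pisa (4) \textbf{3} (1976), 245--266.
\bibitem{New} D. J. Newman, \emph{Rational approximation to $|x|$}, Michigan Math. J. \textbf{11} (1964), 11--14.
\bibitem{NCS} H.-Q. Nguyen, Y.-C. Chu and R.-L. Sheu, \emph{On separation of level sets for a pair of quadratic functions}, arXiv:2012.10308 (2020).
\bibitem{NCS2} H.-Q. Nguyen, Y.-C. Chu and R.-L. Sheu, \emph{On the convexity for the range set of two quadratic functions}, J. Ind. Manag. Optim. \textbf{18} (2022), 575--592.
\bibitem{NS} H.-Q. Nguyen and R.-L. Sheu, \emph{Geometric properties for level sets of quadratic functions}, J. Global Optim. \textbf{73} (2019), 349--369.
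\bibitem{Reid} M. Reid, \emph{The complete intersection of two or more quadrics}, Ph.D. thesis, University of Cambridge, 1972.
\bibitem{She} A. A. Sherstov, \emph{The intersection of two halfspaces has high threshold degree}, SIAM J. Comput. \textbf{42} (2013), 2329--2374.
\bibitem{WSN} M.-C. Wang, R.-L. Sheu and H.-Q. Nguyen, \emph{Last two pieces of the puzzle for unsolvability of a system of two quadratic (in)equalities}, arXiv:2608.30571 (2026).
\bibitem{XWS} Y. Xia, S. Wang and R.-L. Sheu, \emph{S-lemma with equality and its applications}, Math. Program. \textbf{156} (2016), 513--547.
\end{thebibliography}
\end{document}
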